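\documentclass[11pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent 20pt}

\title[Minimal Probability of Ruin in L\'evy Markets]{Regularity of the Minimal Probability of Ruin\\ in L\'evy Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An individual with an exponential lifetime consumes at a rate that follows a geometric Brownian motion. She trades without constraints in assets whose returns form an arbitrary L\'evy process, and she minimizes her probability of lifetime ruin. Ruin may occur by a jump, and the size of the deficit is not penalized. We prove that exactly one of three cases occurs, and we identify the case from the L\'evy triplet: (i) the minimal probability of ruin is zero at every positive wealth; (ii) it has a limit in $(0,1/2]$ at zero wealth, which we compute; (iii) it equals $1-w^{\ga^*+o(1)}$ as wealth $w$ tends to zero, for an exponent $\ga^*\in(0,1]$ given by the triplet. The variance gamma model with nonzero drift is in case (i). The CGMY model of index $Y\in(1,2)$ is in case (iii), with $\ga^*=Y/2$.

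Suppose that case (iii) holds and that consumption has a Brownian component independent of the market. Then $\ga^*$ is the critical H\"older exponent of the value function, and at positive wealth its derivative is locally H\"older continuous of every order below one. If the Gaussian covariance of the returns is also nonsingular, the value function is convex and is a classical solution of a normalized Hamilton-Jacobi-Bellman equation.

\medskip
\noindent{\bf MSC 2020 Classification:} Primary 93E20, 60G51; Secondary 91G10, 49N60.

\noindent{\bf JEL Classification:} Primary G11; Secondary C61.
\end{abstract}

\maketitle

\section{Introduction and Motivation}\label{sec:1}

We study the regularity of the minimum probability of lifetime ruin when asset prices can jump. Bayraktar and Young (2011) consider an individual whose consumption follows a geometric Brownian motion and who invests in a Black-Scholes market. They show that her minimum probability of ruin is a convex classical solution of its Hamilton-Jacobi-Bellman (HJB) equation. Their tool is a Legendre transform, which leads to a game of stopping and control. We keep their individual and their criterion, and we let the returns be an arbitrary $d$-dimensional L\'evy process.

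Jumps change the problem because the criterion ignores the size of the deficit at ruin. Once the deficit is discarded, wealth need not be a supermartingale under a pricing measure, so the usual basis for convex duality is lost. Moreover, a large position magnifies jumps of any size. The small jumps, which are the frequent ones, turn out to decide how the value function behaves.

Our first result, Theorem~\ref{thm:2.1}, sorts all L\'evy markets into three classes. In the first class, any positive wealth suffices to make the probability of ruin arbitrarily small. This class contains arbitrage-free models in common use. In the second class, the value function is discontinuous at zero wealth, and we compute its limit there. In the third class, the probability of survival vanishes like a power of wealth, and we give a formula for the exponent. The class, the limit, and the exponent do not depend on the parameters of consumption or mortality.

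Our second result, Theorem~\ref{thm:2.2}, assumes that consumption carries some Brownian risk independent of the market, as in Bayraktar and Young (2011). It shows that, throughout the third class, the value function is $\mathcal C^{1,1-\delta}$ at positive wealth for every $\delta\in(0,1)$. The L\'evy measure may be singular or lacunary, and the returns need no Brownian part. If they have a nonsingular one, the value function is convex and $\mathcal C^2$; see Theorem~\ref{thm:2.3}.

In place of a game, we use a change of measure that tilts consumption and thereby transfers a strategy from one initial wealth to its neighbors. The transfer is expensive on paths that come close to ruin and then survive. Under a nearly optimal strategy such paths are rare, for otherwise a small cash reserve would be worth too much. This last step relies on the exponent from Theorem~\ref{thm:2.1}. Section~\ref{sec:3.1} outlines the whole argument.

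The lifetime ruin problem was solved by Young (2004) for constant consumption. Bayraktar, Hu, and Young (2011) and Bayraktar and Zhang (2015) extend it to stochastic volatility and to ambiguity, with continuous prices. In Hipp and Plum (2000) wealth does jump, but the jumps are insurance claims and do not scale with the investment. Kuszmaul (2026) studies a gambler who may design any fair bet that loses at most $L$ times her fortune. He shows that her best chance of multiplying her fortune by $m$ is $m^{-1/L}$. Our exponent has the same origin, but our bets are dictated by the market and take time.

For an uncontrolled stable process, the boundary exponent is classical; see Silverstein (1980). Ros-Oton and Serra (2016) and Dipierro et al.\ (2022) prove boundary regularity for nonlinear and for nonsymmetric equations with stable kernels. Those results do not cover our equation, whose kernels are arbitrary and whose controls are unbounded. The ratios that separate our three classes have relatives in fluctuation theory. Ratios like \eqref{eq:S} appear in work on the positivity of random walks and L\'evy processes by Kesten and Maller (1997), Doney (2004), and Maller (2016). The condition $p^*=1$ in \eqref{eq:p} is a version of the stochastic compactness condition of Feller (1967); see also Maller and Mason (2010). Finally, absorbing a change of initial state into a change of measure is an established technique; see Krylov (2004) and Arnaudon, Thalmaier, and Wang (2006).

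Section~\ref{sec:2} states the problem and the theorems and applies them to standard models. Section~\ref{sec:3} contains the proofs, and Section~\ref{sec:4} lists what remains open.

\section{The Ruin Problem and Three Classes of Markets}\label{sec:2}

We describe the model in Section~\ref{sec:2.1}. Sections~\ref{sec:2.2} and \ref{sec:2.3} state our results at zero wealth and at positive wealth. Section~\ref{sec:2.4} evaluates the exponent when returns are approximately stable over short times.

\subsection{Probability of Lifetime Ruin with L\'evy Returns}\label{sec:2.1}

The riskless asset earns interest at a constant rate $r$. The cumulative excess returns of $d$ risky assets form a L\'evy process $R$ with triplet $(\mu,\Sigma,\nu)$, relative to the truncation $x\one_{\{|x|\le1\}}$. Let $R^{\rm c}$ be the Brownian part of $R$, and let $B$ be a standard Brownian motion independent of $R$. By a {\it basis} we mean a filtered probability space, satisfying the usual conditions, relative to which $(R,B)$ is a L\'evy process with this law.

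Consumption and wealth follow
\begin{align*}
dc_t&=c_t\,(a\,dt+\xi\cdot dR^{\rm c}_t+\beta\,dB_t), & c_0&=c>0,\\
dW_t&=(rW_t-c_t)\,dt+H_t\cdot dR_t, & W_0&=w>0,
\end{align*}
in which $a\in\R$, $\xi\in\R^d$, and $\beta\ge0$. The vector $H$ of amounts invested may be any predictable $R$-integrable process. The time of ruin is $\tau=\inf\{t\ge0:W_t\le0\}$. The time of death $\tau_d$ is exponential with parameter $\la>0$ and is independent of the filtration. The minimum probability of lifetime ruin is
\begin{equation}\label{eq:psi}
\psi(w,c)=\inf_H\P(\tau<\tau_d)=\inf_H\E\,e^{-\la\tau}.
\end{equation}
By scaling, $\psi(w,c)=\phi(w/c)$ for a function $\phi$ of one variable. We set $\phi(0)=1$.

The model of Bayraktar and Young (2011) has $d=1$, $\nu=0$, $\Sigma>0$, and $\beta>0$. Constant consumption corresponds to $a=\beta=0$ and $\xi=0$.

\subsection{Behavior at Zero Wealth}\label{sec:2.2}

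Let $\pi\in\R^d$ be a vector of proportions of wealth. In integrals against $\nu(dx)$ we write $y=\pi\cdot x$, which is the relative jump of wealth. Let $h(y)=\max(-1,\min(y,1))$, and define
\begin{align*}
m(\pi)&=\pi\cdot\mu+\int\big(h(y)-y\one_{\{|x|\le1\}}\big)\,\nu(dx), &
q(\pi)&=\pi\cdot\Sigma\pi+\int_{\{|y|<1\}}y^2\,\nu(dx),\\
n_\pm(\pi)&=\nu\{x:\pm\pi\cdot x\ge1\}, & n&=n_++n_-,\qquad v=q+n.
\end{align*}
Thus, $m$ and $v$ are the mean and variance rates of the portfolio's return after its jumps are truncated at $\pm100\%$. The number $n_-$ is the rate of ruinous jumps. For $\ga\in(0,1)$ and $M\ge2$, let
\[
\kappa(\pi;\ga,M)=\ga\,m(\pi)-\tfrac12\ga(1-\ga)\,\pi\cdot\Sigma\pi+\int\Big[\big((1+y)^+\wedge M\big)^\ga-1-\ga h(y)\Big]\nu(dx).
\]
This is the expected growth rate of the $\ga$th power of the portfolio's value when deficits are discarded and no jump may multiply the value by more than $M$.

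We attach three constants to the market:
\begin{align}
S&=\sup_{\pi}\frac{(m(\pi)^+)^2}{(1+v(\pi))(1+n_-(\pi))},\label{eq:S}\\
p^*&=\lim_{K\to\infty}\inf\Big\{\frac{n_-(\pi)}{n(\pi)}:n(\pi)\ge K(1+q(\pi))\Big\},\label{eq:p}\\
\ga^*&=\sup\Big\{\ga\in(0,1):\sup_\pi\kappa(\pi;\ga,M)<\infty\text{ for every }M\ge2\Big\},\label{eq:g}
\end{align}
with $\inf\emptyset=1$ and $\sup\emptyset=0$. The constant $S$ compares a squared Sharpe ratio with the rate of ruinous jumps. The constant $p^*$ is the smallest chance of losing among bets that a single jump decides. Replacing $\pi$ by $-\pi$ shows that either $p^*\le1/2$ or $p^*=1$. Because $\kappa/\ga$ is nondecreasing in $\ga$, the set in \eqref{eq:g} contains $(0,\ga^*)$.

\begin{thm}\label{thm:2.1}
For every L\'evy process $R$ and every $\beta\ge0$, exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $S=\infty$. Then $\phi(z)=0$ for all $z>0$.
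\item[(ii)] $S<\infty$ and $p^*<1$. Then $\phi(0+)=p^*\in(0,1/2]$.
\item[(iii)] $S<\infty$ and $p^*=1$. Then $\ga^*\in(0,1]$, and
\begin{equation}\label{eq:exp}
\lim_{z\downarrow0}\frac{\log(1-\phi(z))}{\log z}=\ga^*.
\end{equation}
\end{itemize}
Case {\rm (iii)} occurs if and only if $\ga^*>0$.
\end{thm}

\begin{proof}
The argument is outlined in items 1 through 4 of Section~\ref{sec:3.1} and is carried out in Section~\ref{sec:3.3}.
\end{proof}

\subsection{Regularity at Positive Wealth}\label{sec:2.3}

A function is {\it semiconvex} on an interval if it becomes convex after a multiple of $z^2$ is added.

\begin{thm}\label{thm:2.2}
Let $\beta>0$. Then $\phi$ is locally Lipschitz and locally semiconvex on $(0,\infty)$. In case {\rm (iii)} of Theorem~\ref{thm:2.1}, the following also hold.
\begin{itemize}
\item[(a)] On $[0,\infty)$, $\phi$ is H\"older continuous of every order less than $\ga^*$ and of no order greater than $\ga^*$.
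\item[(b)] On $(0,\infty)$, $\phi$ is differentiable, and $\phi'$ is locally H\"older continuous of every order less than $1$.
\end{itemize}
\end{thm}

\begin{proof}
See items 5 through 7 of Section~\ref{sec:3.1}, and Section~\ref{sec:3.4} for the details.
\end{proof}

Under constant proportions $\pi$, the discounted generator of the ratio $W/c$, sent to $0$ at ruin, is
\[
\mathcal L^\pi f(z)=A_\pi z^2f''(z)+\mathcal J^\pi f(z),\qquad A_\pi=\tfrac12\big[(\pi-\xi)\cdot\Sigma(\pi-\xi)+\beta^2\big],
\]
in which
\begin{align*}
\mathcal J^\pi f(z)={}&-\la f(z)+\big[\big(r-a+\beta^2+(\xi-\pi)\cdot\Sigma\xi+m(\pi)\big)z-1\big]f'(z)\\
&+\int\big[f(z(1+y)^+)-f(z)-zf'(z)h(y)\big]\,\nu(dx).
\end{align*}

\begin{thm}\label{thm:2.3}
Let $\beta>0$, let $\Sigma$ be nonsingular, and let $\nu$ be arbitrary. Then $\ga^*=1$, and $\phi$ is convex and $\mathcal C^2$ on $(0,\infty)$. It solves
\begin{equation}\label{eq:hjb}
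\inf_{\pi\in\R^d}\frac{\mathcal L^\pi\phi(z)}{1+|\pi|^2}=0\quad(z>0),\qquad\phi(0+)=1,\qquad\phi(\infty)=0.
\end{equation}
Wherever $\phi''(z)>0$, this equation reads $\min_\pi\mathcal L^\pi\phi(z)=0$.
\end{thm}

\begin{proof}
See item 8 of Section~\ref{sec:3.1}, and Section~\ref{sec:3.5} for the details.
\end{proof}

\subsection{Relationship with Stable Laws}\label{sec:2.4}

Taking Theorem~\ref{thm:2.1} as given, we compute $\ga^*$ when returns have a scaling limit at small times.

\begin{thm}\label{thm:2.4}
Let $d=1$. Suppose that, as $u\to\infty$, there are times $t(u)\to0$ for which $uR_{t(u)}$ converges in law to a nonzero strictly stable random variable of index $\alpha\in(0,2]$. Nonzero constants are allowed. Let $\varrho$ be the probability that the limit is positive. If $\varrho\in\{0,1\}$, then case {\rm (i)} occurs. Otherwise, case {\rm (iii)} occurs, with
\[
\ga^*=\alpha\min(\varrho,1-\varrho).
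\]
\end{thm}

\begin{proof}
Infinitely divisible laws converge if and only if their triplets do; see Kallenberg (2002, Theorem 15.14). Hence, after multiplication by $t(u)$, the quantities $m$, $v$, $n_-$, and $\kappa$ at $\pi=\pm u$ converge to those of the stable process at $\pi=\pm1$.

If $\varrho=1$, the stable process is a subordinator. Then $t(u)m(u)$ has a positive limit, $t(u)(1+v(u))$ is bounded, and $t(u)(1+n_-(u))\to0$. Thus, $S=\infty$. The case $\varrho=0$ is symmetric.

Let $0<\varrho<1$, and denote the limit of $t(u)\kappa(\pm u;\ga,M)$ by $\kappa_\pm(\ga,M)$. As $M\uparrow\infty$, it increases to a limit $\kappa_\pm(\ga)$, which is the generator of $\pm$ the stable process applied to $(x^+)^\ga$ at $x=1$. The function $x^{\alpha(1-\varrho)}$ is invariant for the stable process killed on leaving $(0,\infty)$; see Silverstein (1980) or Caballero and Chaumont (2006). Therefore, $\kappa_+$ vanishes at $\alpha(1-\varrho)$, and $\kappa_-$ vanishes at $\alpha\varrho$. Also, $\kappa_\pm(\ga)/\ga$ is strictly increasing where it is finite.

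If $\ga$ is below both roots, then for every $M$ we have $\kappa(\pm u;\ga,M)<0$ for large $u$. If $\ga$ is above one root, then $\kappa_+(\ga,M)$ or $\kappa_-(\ga,M)$ is positive for large $M$, and $\kappa(\cdot\,;\ga,M)$ is unbounded. This identifies $\ga^*$.
\end{proof}

For examples, let the discounted stock price be $e^{L_t}$, in which $L$ is a L\'evy process without a Brownian part. Then $R_t-L_t=\sum_{u\le t}(e^{\Delta L_u}-1-\Delta L_u)$ is a subordinator without drift, so it is $o(t)$ almost surely as $t\downarrow0$.

\begin{itemize}
\item In the CGMY model of Carr et al.\ (2002) with $1<Y<2$, $t^{-1/Y}R_t$ has a symmetric stable limit. Hence, $\ga^*=Y/2$.
\item In the normal inverse Gaussian model of Barndorff-Nielsen (1998), let $L$ have location $\mu_0$ and scale $\delta_0$. Then $R_t/t$ converges in law to $\mu_0+\delta_0\Gamma$, with $\Gamma$ standard Cauchy. Hence, $\ga^*=\P(\Gamma>|\mu_0|/\delta_0)$.
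\item If $L$ has finite variation and nonzero drift, then $R_t/t$ converges to that drift, and $\phi=0$ on $(0,\infty)$. This covers the variance gamma model of Madan, Carr, and Chang (1998) with nonzero drift, although that model is free of arbitrage.
\item Let $L$ have zero drift and L\'evy density $C_\pm e^{-b_\pm|x|}/|x|$ on $\{\pm x>0\}$, with positive constants. As $u\to\infty$, we have $n_\pm(u)=C_\pm\log u+O(1)$, $q(u)=O(1)$, and $m(u)=O(\log u)$. Case (ii) occurs, with $\phi(0+)=\min(C_+,C_-)/(C_++C_-)$. Thus, every value in $(0,1/2]$ is attained.
\end{itemize}

When $\ga^*<1$, Theorem~\ref{thm:2.1} gives $\inf_z[\phi(z)+zy]<1$ for every $y>0$. In the game of Bayraktar and Young (2011), ruin corresponds to stopping where this concave dual equals $1$. In all four examples, that stopping region is empty.

\section{Proofs of Theorems 2.1--2.3}\label{sec:3}

Throughout, $s=1-\phi$ is the maximal probability of survival. The letter $C$ denotes a finite positive constant that may change from line to line and never depends on the strategy.

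\subsection{Scheme for Proving Theorems~\ref{thm:2.1}--\ref{thm:2.3}}\label{sec:3.1}

\noindent{\it Proof of Theorem~\ref{thm:2.1}:}
\begin{itemize}
\item[1.] Reduce to bounded proportions, and establish dynamic programming; see Proposition~\ref{prop:3.1}.
\item[2.] Bound $s$ from below by three kinds of fast bets; see Proposition~\ref{prop:3.4}.
\item[3.] Show that a bound on $\kappa$ yields an upper bound on $s$; see Proposition~\ref{prop:3.5}.
\item[4.] Derive that bound on $\kappa$ from the constants $S$, $p^*$, and $\ga^*$; see Propositions~\ref{prop:3.6} and \ref{prop:3.7}.
\end{itemize}

\noindent{\it Proof of Theorem~\ref{thm:2.2} from Theorem~\ref{thm:2.1}:}
\begin{itemize}
\item[5.] Prove semiconvexity and H\"older continuity; see Propositions~\ref{prop:3.2} and \ref{prop:3.8}.
\item[6.] Show that good strategies rarely survive a close approach to ruin; see Proposition~\ref{prop:3.9}.
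\item[7.] Tilt consumption to bound the second differences of $\phi$ from above; see Proposition~\ref{prop:3.10}.
\end{itemize}

\noindent{\it Proof of Theorem~\ref{thm:2.3} from Theorem~\ref{thm:2.2}:}
\begin{itemize}
\item[8.] Use test functions to show that $\phi'$ is locally Lipschitz, and solve the equation for $\phi''$.
\end{itemize}

\subsection{Dynamic Programming}\label{sec:3.2}

Let $z=w/c$, $D_t=e^{-rt}c_t/c$, and $U_t=e^{-rt}W_t/c$. Define $Z_t=U_t/D_t$ for $t<\tau$ and $Z_t=0$ for $t\ge\tau$. We stop trading at $\tau$.

A {\it bounded strategy} is one of the form $H=\pi W_-$, with $\pi$ bounded and predictable. Let $\zeta$ be the first time that $\pi_t\cdot\Delta R_t\le-1$. The {\it growth factor} $X$ equals the stochastic exponential $\mathcal E(\int\pi\cdot dR)$ before $\zeta$ and equals $0$ from $\zeta$ on. Because $dU=U_-\pi\cdot dR-D\,dt$, we have
\begin{equation}\label{eq:rep}
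I_t:=\int_0^t\frac{D_u}{X_u}\,du,\qquad\tau=\zeta\wedge\inf\{t:I_t\ge z\},\qquad Z_t=\frac{X_t}{D_t}(z-I_t)\quad(t<\tau).
\end{equation}
For fixed $\pi$, the time $\tau$ is nondecreasing and left-continuous in $z$. A strategy is {\it $\eta$-optimal} if $\E e^{-\la\tau}\le\phi(z)+\eta$. Discounted quantities vanish at infinite stopping times.

\begin{prop}\label{prop:3.1}
The infimum in \eqref{eq:psi} may be restricted to bounded strategies, and it is the same on every basis. The function $\phi$ is nonincreasing and left-continuous, $\phi(\infty)=0$, and $s(z)\ge z/C$ for $z\le1$. For every strategy $H$ and every stopping time $\theta\le\tau$,
\begin{equation}\label{eq:dp1}
\phi(z)\le\E\big[e^{-\la\theta}\phi(Z_\theta)\big].
\end{equation}
\end{prop}

\begin{proof}
Fix $H$, and let $\rho_j$ be the first time that $U\le1/j$. The process $U$ does not jump at predictable times, so $\rho_j\uparrow\tau$. The proportion $\pi=H/W_-$, set to zero after $\rho_j$, is $R$-integrable.

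Call a proportion process {\it simple} if it takes finitely many values and is constant on the cells of a dyadic time grid. By truncation and the monotone class theorem, there are simple $\pi^k$ with $\int\pi^k\cdot dR\to\int\pi\cdot dR$ in the semimartingale topology. Along a subsequence, the stochastic exponentials converge locally uniformly, almost surely. For $t<\rho_j$, the limit is bounded away from zero on $[0,t]$, and $I_t<z$. By \eqref{eq:rep}, the ruin times satisfy $\liminf_k\tau^k\ge\rho_j$. Fatou's lemma now shows that simple strategies suffice.

For a fixed grid and a fixed finite set of values, we face a discounted Markov decision problem with state $Z$ and finitely many actions. Its value is the unique bounded solution of its Bellman equation and is attained by a Borel feedback. That equation involves only the law of $(R,B)$. Hence, $\phi$ does not depend on the basis, and there are $\eta$-optimal bounded strategies that are functionals of $(R,B)$.

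Monotonicity and left-continuity pass from $\tau$ to $\phi$. The strategy $\pi=0$ gives $\phi(\infty)=0$. For $z\le1$, it also gives $\tau\ge z/2$ on $\{\sup_{t\le1}D_t\le2\}$, which proves the linear lower bound on $s$.

To prove \eqref{eq:dp1}, follow $H$ until $\theta$. On $\{j/k<Z_\theta\le(j+1)/k\}$, continue with a $1/k$-optimal bounded strategy for the initial value $j/k$, applied to the increments of $(R,B)$ after $\theta$. The strong Markov property and the monotonicity of $\tau$ give
\[
\phi(z)\le\E\big[e^{-\la\theta}\phi\big((Z_\theta-1/k)^+\big)\big]+1/k.
\]
Let $k\to\infty$, and use left-continuity.
\end{proof}

\begin{prop}\label{prop:3.2}
Let $\beta>0$. Then $\phi$ is locally semiconvex on $(0,\infty)$ and is Lipschitz on $[z_1,\infty)$ for every $z_1>0$. For every bounded strategy and every stopping time $\theta\le\tau$,
\begin{equation}\label{eq:dp2}
\E\big[e^{-\la\tau}\,\big|\,\mathcal F_\theta\big]\ge e^{-\la\theta}\phi(Z_\theta).
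\end{equation}
\end{prop}

\begin{proof}
Under $\pi=0$, $Z$ is a nondegenerate diffusion on $(0,\infty)$ with smooth coefficients. On a compact interval, choose solutions $f_1,f_2$ of $\mathcal L^0f=0$ with $f_1>0$ and $(f_2/f_1)'>0$. Apply \eqref{eq:dp1} at the exit time from a subinterval. It shows that $\phi$ lies below the solution that agrees with $\phi$ at the endpoints. In other words, $\phi/f_1$ is a convex function of $f_2/f_1$. Thus, $\phi$ is locally Lipschitz and locally semiconvex.

In the variable $\log z$, the operator $\mathcal L^0$ has a constant diffusion coefficient, and its drift is bounded on $\{z\ge z_1/2\}$. Since $0\le\phi\le1$, the Lipschitz bound in $\log z$ is uniform on $\{z\ge z_1\}$. This implies a Lipschitz bound in $z$.

Next, let $F\in\mathcal F_\theta$ be a non-null subset of $\{\theta<\tau,\ Z_\theta\le z'\}$. Shifting time by $\theta$ and conditioning on $F$ produces another basis. Hence, $\E[e^{-\la(\tau-\theta)}\mid F]\ge\phi(z')$. Let $z'$ range over the rationals and use continuity to obtain \eqref{eq:dp2} on $\{\theta<\tau\}$. On $\{\theta=\tau\}$ there is equality.
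\end{proof}

\subsection{Proof of Theorem~\ref{thm:2.1}}\label{sec:3.3}

We begin with the lower bounds on $s$. Consumption is negligible during a sufficiently fast bet, in the following sense.

\begin{lem}\label{lem:3.3}
Let $X^k$ be the growth factors of bounded strategies, and let $\theta_k$ be finite stopping times that tend to $0$ in probability. For $\delta,L>0$, define $F_k=\{\inf_{t\le\theta_k}X^k_t\ge\delta,\ X^k_{\theta_k}\ge L\}$. Then
\[
s(z)\ge s(Lz/2)\,\limsup_k\P(F_k),\qquad z>0.
\]
\end{lem}

\begin{proof}
On $F_k$, we have $I_{\theta_k}\le\delta^{-1}\int_0^{\theta_k}D_t\,dt$. This bound tends to $0$, and $D_{\theta_k}$ tends to $1$, in probability. By \eqref{eq:rep}, $Z_{\theta_k}\ge Lz/2$ on $F_k$, outside an event of vanishing probability. Apply \eqref{eq:dp1} at $\theta_k\wedge\tau$.
\end{proof}

\begin{prop}\label{prop:3.4}
{\rm (a)} If $S=\infty$, then $\phi=0$ on $(0,\infty)$.

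{\rm (b)} If $S<\infty$ and $p^*<1$, then $p^*>0$, and $\phi\le p^*$ on $(0,\infty)$.

{\rm (c)} If $\ga^*<\ga<1$, then $s(z)\ge z^\ga/C$ for $z<1$.
\end{prop}

\begin{proof}
Each part uses a sequence $\pi_k$. We write $m,q,v,n_\pm$ for the values at $\pi_k$.

(a) Choose $\pi_k$ with $m>0$ such that the ratio in \eqref{eq:S} tends to infinity. Let
\[
\eps=\min\Big(\frac12,\frac{m}{4(1+v)}\Big),\qquad g=\frac{\eps m}2=\min\Big(\frac m4,\frac{m^2}{8(1+v)}\Big).
\]
Because $v\ge n_-$, we have $g/(1+n_-)\to\infty$.

Let $N$ be the process $\pi_k\cdot R$ with each jump $y$ replaced by $h(y)$, and let $\tilde X=\mathcal E(\eps N)>0$. By It\^o's formula, the expected growth rate of $1/\tilde X$ is
\[
-\eps m+\eps^2\pi_k\cdot\Sigma\pi_k+\int\frac{\eps^2h(y)^2}{1+\eps h(y)}\,\nu(dx)\le-\eps m+2\eps^2v\le-g.
\]
Thus, $e^{gt}/\tilde X_t$ is a supermartingale. It follows that $\P(\inf_t\tilde X_t<\delta)\le\delta$ and $\P(\tilde X_t<L)\le Le^{-gt}$.

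Take $\theta_k=(g(1+n_-))^{-1/2}$, so that $g\theta_k\to\infty$ and $(1+n_-)\theta_k\to0$. With probability tending to one, $\pi_k\cdot R$ has no jump $y\le-1$ by time $\theta_k$. On that event, the growth factor of $\eps\pi_k$ dominates $\tilde X$ up to $\theta_k$. Lemma~\ref{lem:3.3} gives $s(z)\ge(1-\delta)s(Lz/2)$. Let $L\to\infty$ and $\delta\to0$.

(b) Choose $\pi_k$ with $n/(1+q)\to\infty$ and $n_-/n\to p^*$. Let $N$ now be $\pi_k\cdot R$ with the jumps $|y|\ge1$ removed. Its mean rate is $m_0=m-n_++n_-$, and its variance rate is $q$.

We claim that $m_0/n\to0$. Applying \eqref{eq:S} to $\pm\pi$ gives $|m(\pi)|\le\sqrt S\,(1+v(\pi))$ for all $\pi$. For $u\ge1$, the inequalities $|h(t)-t|\le t^2$ and $v(u\pi_k)\le u^2q+n$ yield
\[
u|m_0|\le|m(u\pi_k)|+u^2q+n\le(1+\sqrt S)(1+u^2q+n).
\]
Divide by $un$, let $k\to\infty$, and then let $u\to\infty$. This proves the claim. Consequently, $m/n\to1-2p^*$ and $v/n\to1$. Then \eqref{eq:S} gives $(1-2p^*)^2\le Sp^*$, so $p^*>0$.

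Let $\theta_k$ be the time of the first jump of $\pi_k\cdot R$ with $|y|\ge1$. It is exponential with parameter $n$ and is independent of $N$. Hence,
\[
\E\sup_{t\le\theta_k}|N_t|\le\frac{|m_0|}n+2\sqrt{\frac qn}\to0,\qquad\E[N,N]_{\theta_k}=\frac qn\to0.
\]
For fixed $u\ge1$, the growth factor of $u\pi_k$ therefore tends to $1$ in probability, uniformly on $[0,\theta_k)$. With probability $n_+/n\to1-p^*$, the jump at $\theta_k$ multiplies it by at least $1+u$. Lemma~\ref{lem:3.3} gives $s(z)\ge(1-p^*)s(uz/4)$. Let $u\to\infty$.

(c) There are $M\ge2$ and $\pi_k$ with $0<\kappa_k:=\kappa(\pi_k;\ga,M)\to\infty$. Let $\tilde X$ be the growth factor of $\pi_k$ with each jump factor capped at $M$. Then $\tilde X\le X^k$, and $e^{-\kappa_kt}\tilde X_t^\ga$ is a local martingale.

Let $\delta^\ga=1/2$. Let $\theta_k$ be the minimum of $\kappa_k^{-1/2}$ and the exit time of $\tilde X$ from $(\delta,1/z)$. Up to $\theta_k$ we have $\tilde X\le M/z$, so optional stopping gives
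\[
1\le(M/z)^\ga\,\P(\tilde X_{\theta_k}\ge1/z)+\tfrac12+z^{-\ga}e^{-\sqrt{\kappa_k}}.
\]
By Lemma~\ref{lem:3.3}, $s(z)\ge\frac12(z/M)^\ga s(1/2)$.
\end{proof}

All of our upper bounds on $s$ come from one verification result. Let $\sigma=\inf\{t:D_t\le1/2\}$.

\begin{prop}\label{prop:3.5}
Let $\ga\in(0,1)$ and $p\in[0,1)$. Suppose that, for some $C_0$,
\begin{equation}\label{eq:kb}
\kappa(\pi;\ga,M)\le M^\ga\Big(C_0+\frac p{1-p}\,n_-(\pi)\Big)\qquad\text{for all }\pi\in\R^d,\ M\ge2.
\end{equation}
Then $s(z)\le2^\ga p+Cz^\ga$. Under every bounded strategy, $\P(\sigma<\tau)$ satisfies the same bound.
\end{prop}

\begin{proof}
For $u_0>0$, let $f(u)=p+(1-p)\min(u/u_0,1)^\ga$ if $u>0$, and let $f(u)=0$ if $u\le0$. Suppose that $U_{t-}=u\in(0,u_0/2]$ and $D_t\ge1/2$, and put $M=u_0/u$. The drift of $f(U)$ is then
\[
-p\,n_-(\pi_t)+(1-p)M^{-\ga}\kappa(\pi_t;\ga,M)-D_tf'(u)\le(1-p)\Big(C_0-\frac\ga{2u_0}\Big)=:-K.
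\]
We can make $K$ as large as we wish by choosing $u_0$ small.

Let $z<u_0/2$, and let $\theta$ be the minimum of $\tau$, $\sigma$, and the first time that $U\ge u_0/2$. Apply It\^o's formula up to $\theta\wedge\rho_j\wedge j$, with $\rho_j$ as in the proof of Proposition~\ref{prop:3.1}, and let $j\to\infty$. Since $f\ge0$ everywhere and $f\ge2^{-\ga}$ on $[u_0/2,\infty)$, we obtain
\[
2^{-\ga}\,\P(U_\theta\ge u_0/2)+K\,\E\theta\le p+(z/u_0)^\ga.
\]
Also, $\P(\theta=\sigma)\le C_1\E\theta$, with $C_1$ independent of $u_0$. To see this, apply Dynkin's formula to a nonnegative, smooth, compactly supported function of $\log D$ that equals $0$ at $0$ and $1$ at $-\log2$.

Choose $u_0$ so that $K\ge\la+C_1$. Then
\[
\la\,\E\theta+\P(\theta<\tau)\le2^\ga\big(p+(z/u_0)^\ga\big).
\]
The left side dominates both $\E[1-e^{-\la\tau}]$ and $\P(\sigma<\tau)$. For $z\ge u_0/2$, the right side is at least $1$.
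\end{proof}

To verify \eqref{eq:kb}, we must control the growth of $\kappa$ in $M$. For $M\ge M_1\ge2$,
\[
\kappa(\pi;\ga,M)-\kappa(\pi;\ga,M_1)=\int_{M_1}^M\ga u^{\ga-1}\,n_+\Big(\frac\pi{u-1}\Big)\,du.
\]
Suppose that $\ga<\omega\le1$ and that $n_+(\pi/u)\le Au^{-\omega}+A'$ for all $u\ge1$, with $A,A'\ge0$. Since $u-1\ge u/2$ in the integral and $\kappa$ is nondecreasing in $M$, it follows that
\begin{equation}\label{eq:tail}
\kappa(\pi;\ga,M)\le\kappa(\pi;\ga,M_1)+\frac{2\ga A}{\omega-\ga}\,M_1^{\ga-\omega}+A'M^\ga\qquad\text{for all }M,M_1\ge2.
\end{equation}
We will also use the fact that $v(\pi/u)$ and $n_\pm(\pi/u)$ are nonincreasing in $u$. In the next two proofs, $v$, $q$, $n$, and $n_\pm$ without an argument are evaluated at $\pi$.

\begin{prop}\label{prop:3.6}
Let $S<\infty$. Take $p=0$ if $p^*=1$, and take any $p\in(1-p^*,1)$ if $p^*<1$. Then \eqref{eq:kb} holds for all sufficiently small $\ga>0$.
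\end{prop}

\begin{proof}
Write $\ell=p/(1-p)$. By \eqref{eq:p}, there is $K\ge1$ such that every $\pi$ satisfies
\[
n_+\le\ell n_-\qquad\text{or}\qquad n<K(1+q).
\]
Under the second alternative, $q\ge v/(K+1)-1$. Define $\omega\in(0,1)$ by $2^{-\omega}=1-\frac3{4(K+1)}$. Then
\[
v(\pi/2)\le v-\tfrac34q\le2^{-\omega}v+1.
\]

Let $2^j\le u<2^{j+1}$, with $j\ge0$. If $\pi/2^i$ satisfies the first alternative for some $0\le i<j$, then $n_+(\pi/u)\le\ell n_-$. Otherwise, iteration gives $n_+(\pi/u)\le v(\pi/2^j)\le2^{-\omega j}v+C$. In both cases,
\[
n_+(\pi/u)\le2u^{-\omega}v+C+\ell n_-.
\]
Fix $M_1\ge2$ with $8M_1^{-\omega/2}/\omega\le1/12$. For $\ga\le\omega/2$, inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:A1}
\kappa(\pi;\ga,M)\le\kappa(\pi;\ga,M_1)+\frac{\ga v}{12}+M^\ga(C+\ell n_-).
\end{equation}

It remains to bound $\kappa(\pi;\ga,M_1)$. Put $b=M_1-1$ and $t=(1+y)^+\wedge M_1$. For $\ga\le1/2$, we have $(t^\ga-1)/\ga\le t-1-(\sqrt t-1)^2$. Moreover,
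\[
(\sqrt t-1)^2\ge\tfrac16(y^2\wedge1),\qquad t-1\le b\,h(y/b)+b\one_{\{y\le-1\}}.
\]
When $y\le-1$, the quotient $(t^\ga-1)/\ga$ equals $-1/\ga$. Therefore, for all $y$,
\[
\frac{t^\ga-1}\ga\le b\,h(y/b)-\frac{y^2\wedge1}6+\Big(b+2-\frac1\ga\Big)\one_{\{y\le-1\}}.
\]
The definition of $m$ gives $m(\pi)+\int[b\,h(y/b)-h(y)]\,\nu(dx)=b\,m(\pi/b)$. Since $(1-\ga)/2\ge1/6$, it follows that
\begin{equation}\label{eq:A2}
\frac{\kappa(\pi;\ga,M_1)}\ga\le b\,m(\pi/b)-\frac v6+\Big(b+2-\frac1\ga\Big)n_-.
\end{equation}
Finally, \eqref{eq:S} at $\pi/b$ yields
\begin{equation}\label{eq:A3}
b\,m(\pi/b)\le b\sqrt{S(1+v)(1+n_-)}\le\frac{1+v}{12}+3Sb^2(1+n_-).
\end{equation}
When we combine \eqref{eq:A1}--\eqref{eq:A3}, the terms in $v$ cancel. If also $1/\ga\ge3Sb^2+b+2$, we obtain \eqref{eq:kb}.
\end{proof}

\begin{prop}\label{prop:3.7}
If $0<\ga<\ga^*$, then \eqref{eq:kb} holds with $p=0$.
\end{prop}

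\begin{proof}
Choose $\ga<\omega<\ga_1<\ga^*$. The function $K(M)=\sup_\pi\kappa(\pi;\ga_1,M)$ is finite, nonnegative, and nondecreasing.

For $u\ge1$, add $\kappa(\pi;\ga_1,1+u)$ and $\kappa(-\pi;\ga_1,1+u)$. The terms containing $m$ and $h$ cancel. For $|y|<1$, the remaining integrand is $(1+y)^{\ga_1}+(1-y)^{\ga_1}-2\ge-2y^2$. For $|y|\ge1$, it is at least $u^{\ga_1}\one_{\{|y|\ge u\}}-2$. Hence,
\[
u^{\ga_1}n(\pi/u)\le2v+2K(1+u).
\]
For $b>1$, it follows that
\[
v(\pi/b)=b^{-2}\Big(v+\int_1^b2u\,n(\pi/u)\,du\Big)\le5b^{-\ga_1}v+2K(1+b).
\]
Fix $b$ so large that $5b^{-\ga_1}\le b^{-\omega}$. Iteration gives
\[
n_+(\pi/u)\le v(\pi/u)\le Cu^{-\omega}v+C,\qquad u\ge1.
\]

Next, there is $c_1\in(0,(\ga_1-\ga)/2]$ such that
\[
\frac{t^{\ga_1}-1}{\ga_1}-\frac{t^\ga-1}\ga\ge c_1\big((t-1)^2\wedge1\big),\qquad t\ge0.
\]
Indeed, the left side decreases on $[0,1]$, increases on $[1,\infty)$, and has value $0$ and second derivative $\ga_1-\ga$ at $1$. Thus, for every $M_1\ge2$,
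\[
\kappa(\pi;\ga,M_1)\le K(M_1)-c_1\ga v.
\]
Insert this in \eqref{eq:tail}, with $A=Cv$ and $A'=C$. For a large fixed $M_1$, the coefficient of $v$ is negative, and we obtain $\kappa(\pi;\ga,M)\le K(M_1)+CM^\ga$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2.1}]
Case (i) is Proposition~\ref{prop:3.4}(a).

In case (ii), Proposition~\ref{prop:3.4}(b) gives $p^*>0$ and $\phi(0+)\le p^*$. Propositions~\ref{prop:3.5} and \ref{prop:3.6} give $s(0+)\le2^\ga p$ for every $p\in(1-p^*,1)$ and all small $\ga$. Let $\ga\downarrow0$ and then $p\downarrow1-p^*$ to obtain $\phi(0+)\ge p^*$.

In case (iii), Proposition~\ref{prop:3.6} with $p=0$ shows that $\ga^*>0$.

Whenever $\ga^*>0$, Propositions~\ref{prop:3.5} and \ref{prop:3.7} give $s(z)\le Cz^\ga$ for each $\ga<\ga^*$. In particular, $\phi(0+)=1$, which excludes cases (i) and (ii). The matching lower bound is Proposition~\ref{prop:3.4}(c) if $\ga^*<1$, and it is the linear bound in Proposition~\ref{prop:3.1} if $\ga^*=1$. This proves \eqref{eq:exp}.
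\end{proof}

\subsection{Proof of Theorem~\ref{thm:2.2}}\label{sec:3.4}

The first assertion of the theorem follows from Proposition~\ref{prop:3.2}. For the rest of this subsection, assume that $\beta>0$ and that case (iii) holds. By \eqref{eq:exp}, no H\"older order greater than $\ga^*$ is possible. The next proposition completes part (a).

\begin{prop}\label{prop:3.8}
For $0<\ga<\ga^*$, the function $G(y)=\sup_{z\ge0}[\phi(z)-\phi(z+y)]$ satisfies $G(y)\le Cy^\ga$.
\end{prop}

\begin{proof}
By Propositions~\ref{prop:3.5} and \ref{prop:3.7}, there is $z_1>0$ such that $\P(\sigma<\tau)\le1/4$ for every bounded strategy and every initial value up to $2z_1$.

Let $0<z,y\le z_1$. Take an $\eta$-optimal bounded strategy for $z+y$, with processes $U',Z'$ and ruin time $\tau'$. Starting from $z$, hold the same amounts. Then $U=U'-y$ up to the ruin time $\tau$, and $\tau\le\tau'$. At $\theta=\tau\wedge\sigma$, we have $Z'_\theta\le Z_\theta+2y$. Also, $Z_\theta=0$ unless $\sigma<\tau'$. Applying \eqref{eq:dp1} to $Z$ and \eqref{eq:dp2} to $Z'$ gives
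\[
\phi(z)-\phi(z+y)\le\eta+\E\big[e^{-\la\theta}\big(\phi(Z_\theta)-\phi(Z'_\theta)\big)\big]\le\eta+s(2y)+\tfrac14G(2y).
\]
For $z=0$, the left side is $s(y)$. For $z\ge z_1$, it is at most $Cy$ by Proposition~\ref{prop:3.2}. Hence, $G(y)\le Cy^\ga+\frac14G(2y)$ for $y\le z_1$. Iterate until the argument exceeds $z_1$, and use $2^\ga<4$ and $G\le1$.
\end{proof}

We turn to part (b). Fix a compact interval $J\subset(0,\infty)$ and $\delta\in(0,1/4)$; constants may depend on both. For a bounded strategy, let $\underline Z_t=\inf_{u\le t\wedge1}Z_u$, and define
\[
Q(x)=\E\int_0^\tau\la e^{-\la t}\,\one_{\{\underline Z_t<x\}}\,dt.
\]
This is the probability that $Z$ falls below $x$ by time $\tau_d\wedge1$ and that the individual nevertheless dies solvent.

\begin{prop}\label{prop:3.9}
For $z\in J$ and every $\eta$-optimal bounded strategy,
\[
Q(x)\le C(x^{1-2\delta}+\eta),\qquad x>0.
\]
\end{prop}

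\begin{proof}
Since $Q\le1$, it suffices to consider small $x$. Let $\theta_x=\inf\{t:Z_t\le x\}\le\tau$ and $F=\{\theta_x\le1,\ \theta_x<\tau\}$. By \eqref{eq:dp2},
\begin{equation}\label{eq:Q}
Q(x)\le\E\big[\one_F(e^{-\la\theta_x}-e^{-\la\tau})\big]\le s(x)\,\P(F).
\end{equation}

Let $y=x^{1-2\delta}$. Consider an individual who starts from $z+y$, holds the same amounts of the risky assets, and keeps the excess in the riskless asset. Her ratio $Z'$ satisfies $Z'_t=Z_t+y/D_t$ for $t<\tau$. At $\theta=\theta_x\wedge1$, apply \eqref{eq:dp2} to $Z$ and \eqref{eq:dp1} to $Z'$. The Lipschitz bound of Proposition~\ref{prop:3.2} gives
\begin{equation}\label{eq:res}
\E\big[e^{-\la\theta}\big(s(Z'_\theta)-s(Z_\theta)\big)\big]\le\phi(z)+\eta-\phi(z+y)\le Cy+\eta.
\end{equation}
The integrand on the left is nonnegative.

Let $F'=\{\sup_{t\le1}D_t\le x^{-\delta}\}$. This supremum has moments of all orders, so $1-\P(F')\le Cx$. On $F\cap F'$, we have $Z_\theta\le x$ and $Z'_\theta\ge x^{1-\delta}$. Because $\ga^*>0$, relation \eqref{eq:exp} implies that $s(x^{1-\delta})\ge2s(x)$ for all small $x$. Thus, \eqref{eq:res} yields
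\[
e^{-\la}s(x)\,\P(F\cap F')\le Cy+\eta.
\]
Combine this with \eqref{eq:Q}.
\end{proof}

\begin{prop}\label{prop:3.10}
For $z\in J$ and all sufficiently small $\eps>0$, uniformly in $z$,
\[
\phi(z+\eps z)+\phi(z-\eps z)-2\phi(z)\le C\eps^{2-4\delta}.
\]
\end{prop}

\begin{proof}
Let $\eps\le1/8$ and $\eps^2<\min J$. Fix an $\eta$-optimal bounded strategy $\pi$ for $z$. We will use the same $\pi$ from the initial values $z^\pm=z(1\pm\eps+4\eps^2)$, on two other bases.

(i) {\it The tilt.} For $t<\tau$, define
\[
k_t=\min\Big(1,\ t+\frac{2I_t}z\Big),\qquad g_t=\int_0^t\frac z{z-I_u}\,dk_u.
\]
While $k_t<1$, we have $t<1$ and $I_t<z/2$. Also, $dI_t/dt=(z-I_t)/Z_t$ by \eqref{eq:rep}. Therefore,
\begin{equation}\label{eq:gb}
0\le g\le2,\qquad0\le\dot g_t\le\Big(2+\frac2{Z_t}\Big)\one_{\{t<1\}},\qquad\int_0^t\dot g_u^2\,du\le4\Big(1+\frac1{\underline Z_t}\Big).
\end{equation}
Integration by parts gives $\int_0^tg\,dI+g_t(z-I_t)=zk_t$.

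We claim that
\begin{equation}\label{eq:solv}
\int_0^te^{\pm\eps g_u}\,dI_u<z^\pm\qquad\text{for all }t<\tau.
\end{equation}
If $k_t<1$, the integral is at most $e^{1/4}z/2<z^\pm$. If $k_t=1$, then $e^{\pm\eps g}\le1\pm\eps g+4\eps^2$ gives
\[
\int_0^te^{\pm\eps g_u}\,dI_u+e^{\pm\eps g_t}(z-I_t)\le z(1+4\eps^2)\pm\eps z=z^\pm.
\]
Since $I_t<z$, the claim follows.

(ii) {\it The change of measure.} Let $\tilde g$ be $g$ stopped at the first time that $Z\le\eps^2$. Its derivative is bounded and vanishes after time $1$. Define
\[
B^\pm=B\pm\frac\eps\beta\,\tilde g,\qquad L^\pm=\mathcal E\Big(\mp\frac\eps\beta\int\dot{\tilde g}\,dB\Big),\qquad d\P^\pm=L^\pm_1\,d\P.
\]
By Girsanov's theorem, $(R,B^\pm)$ has the same characteristics under $\P^\pm$ as $(R,B)$ has under $\P$. We thus obtain two new bases. On them, $X$ is unchanged and $D$ is replaced by $De^{\pm\eps\tilde g}$.

On $\{t<\tau,\ \underline Z_t>\eps^2\}$, we have $\tilde g=g$ on $[0,t]$. By \eqref{eq:rep} and \eqref{eq:solv}, the individual who starts from $z^\pm$ on the new basis is not ruined by time $t$ on this event. The value does not depend on the basis, so
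\begin{equation}\label{eq:spm}
s(z^\pm)\ge\E\int_0^\tau\la e^{-\la t}L^\pm_t\,\one_{\{\underline Z_t>\eps^2\}}\,dt.
\end{equation}

(iii) {\it The cost.} The stochastic integrals cancel in the product $L^+L^-$. Hence,
\[
\frac{L^+_t+L^-_t}2\ge\sqrt{L^+_tL^-_t}=\exp\Big(-\frac{\eps^2}{2\beta^2}\int_0^t\dot{\tilde g}_u^2\,du\Big).
\]
By \eqref{eq:gb} and $\underline Z_t\le z$, there is $C_2\ge1$ such that, for $t<\tau$,
\[
\frac{L^+_t+L^-_t}2\,\one_{\{\underline Z_t>\eps^2\}}\ge1-\min\Big(1,\frac{C_2\eps^2}{\underline Z_t}\Big)=1-\int_0^1\one_{\{\underline Z_t<C_2\eps^2/u\}}\,du.
\]
Average the two inequalities in \eqref{eq:spm}, and use Proposition~\ref{prop:3.9}:
\[
\frac{s(z^+)+s(z^-)}2\ge s(z)-\eta-\int_0^1Q(C_2\eps^2/u)\,du\ge s(z)-C\eta-C\eps^{2-4\delta}\int_0^1u^{2\delta-1}\,du.
\]
Let $\eta\to0$. Because $s$ is locally Lipschitz, replacing $z^\pm$ by $z\pm\eps z$ costs at most $C\eps^2$.
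\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2.2}(b)]
By Proposition~\ref{prop:3.2}, $f(z)=\phi(z)+Cz^2$ is convex on a neighborhood of $J$ for a suitable $C$. For $z\in J$ and small $t>0$, convexity and Proposition~\ref{prop:3.10} give
\[
0\le f'_+(z+t)-f'_-(z-t)\le\frac{f(z+2t)+f(z-2t)-2f(z)}t\le Ct^{1-4\delta}.
\]
Thus, the one-sided derivatives agree, and $f'$ is H\"older continuous of order $1-4\delta$ on $J$. Both $J$ and $\delta$ were arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2.3}}\label{sec:3.5}

Assume that $\beta>0$ and that $\Sigma$ is nonsingular. Then $A_\pi$ is bounded above and below by positive multiples of $1+|\pi|^2$. Dominated convergence gives
\begin{equation}\label{eq:small}
|m(\pi)|+\int(y^2\wedge1)\,\nu(dx)=o(|\pi|^2)\qquad\text{as }|\pi|\to\infty.
\end{equation}
Hence, $\kappa(\pi;\ga,M)\to-\infty$ as $|\pi|\to\infty$, for all $\ga\in(0,1)$ and $M\ge2$. Therefore, $\ga^*=1$. By Theorem~\ref{thm:2.2}, $\phi$ is continuous on $[0,\infty)$ and $\mathcal C^1$ on $(0,\infty)$.

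Suppose that $f$ is bounded and continuous on $[0,\infty)$ and that $f'$ is locally Lipschitz on $(0,\infty)$. Locally in $z$, the integrand in $\mathcal J^\pi f(z)$ is bounded by $C(y^2\wedge1)$. By \eqref{eq:small}, we have the following property:
\begin{itemize}
\item[(E)] The function $\mathcal J^\pi f(z)/A_\pi$ is jointly continuous in $(\pi,z)$, and it tends to $0$ as $|\pi|\to\infty$, locally uniformly in $z>0$.
\end{itemize}

\begin{lem}\label{lem:3.11}
Let $f\in\mathcal C^2_b([0,\infty))$ satisfy $f(z_0)=\phi(z_0)$ at some $z_0>0$.

{\rm (a)} If $f\ge\phi$, then $\mathcal L^\pi f(z_0)\ge0$ for all $\pi$.

{\rm (b)} If $f\le\phi$, then $\inf_\pi\mathcal L^\pi f(z_0)/A_\pi\le0$.
\end{lem}

\begin{proof}
(a) Suppose that $\mathcal L^\pi f(z_0)<0$. Use the constant strategy $\pi$ until $Z$ leaves a small neighborhood of $z_0$. Dynkin's formula then contradicts \eqref{eq:dp1}.

(b) Suppose that the infimum is positive. By (E), there is $\delta>0$ such that $\mathcal L^\pi f\ge\delta A_\pi$ for all $\pi$ on a small neighborhood of $z_0$. Let $\theta$ be the exit time from this neighborhood. For every bounded strategy started from $z_0$, inequality \eqref{eq:dp2} and Dynkin's formula give
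\[
\E e^{-\la\tau}\ge\phi(z_0)+\delta\,\E\int_0^\theta e^{-\la t}A_{\pi_t}\,dt.
\]
Let $\tilde f$ be smooth, supported in the neighborhood, and equal to $1$ at $z_0$. Then $|\mathcal L^\pi\tilde f|\le CA_\pi$ there. Dynkin's formula for $\tilde f$ shows that the last expectation is at least $1/C$. Thus, $\E e^{-\la\tau}\ge\phi(z_0)+\delta/C$ for every bounded strategy, which contradicts Proposition~\ref{prop:3.1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2.3}]
Fix a compact interval $J\subset(0,\infty)$, and let $z_0\in J$. Let $P$ be the tangent line to $\phi$ at $z_0$, multiplied by a fixed smooth cutoff that equals $1$ near $J$. For $z\ne z_0$, define $g$ by
\[
\phi=P+\chi g,\qquad\chi(z)=\frac{(z-z_0)^2}{1+(z-z_0)^2}.
\]
By semiconvexity and boundedness of $\phi$, we have $g\ge-C_0$, with $C_0$ depending only on $J$.

(i) {\it The derivative $\phi'$ is Lipschitz on $J$.} Suppose that $\phi-Kz^2$ is not concave on $J$, for some $K>0$. After subtraction of an affine function, it has a minimum at an interior point $z_0$ of $J$. For this $z_0$, we have $g\ge K$ near $z_0$. Choose $g_1\in\mathcal C^2_b$ with $-C_0\le g_1\le g$ and $g_1(z_0)=K$. Then $f=P+\chi g_1$ touches $\phi$ from below at $z_0$, and $f''(z_0)=2K$. Since $f\ge P-C_0\chi$,
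\[
\mathcal L^\pi f(z_0)\ge(2Kz_0^2-C)A_\pi,
\]
with $C$ independent of $K$ and $z_0$. Lemma~\ref{lem:3.11}(b) bounds $K$. Thus, $-\phi$ is semiconvex on $J$, as is $\phi$, and the claim follows.

(ii) {\it The equation holds almost everywhere.} Let $\phi'$ be differentiable at $z_0$. Then $g$ extends to a bounded, uniformly continuous function on $[0,\infty)$ with $g(z_0)=\phi''(z_0)/2$. Approximate $g$ uniformly within $1/k$, from above and from below, by functions $g_k^\pm\in\mathcal C^2_b$. The functions $f_k^\pm=P+\chi g_k^\pm$ touch $\phi$ at $z_0$, and
\[
|\mathcal L^\pi f_k^\pm(z_0)-\mathcal L^\pi\phi(z_0)|\le CA_\pi/k.
\]
Lemma~\ref{lem:3.11} gives $\inf_\pi\mathcal L^\pi\phi(z_0)/A_\pi=0$. Hence, for almost every $z>0$,
\begin{equation}\label{eq:solved}
z^2\phi''(z)=\sup_\pi\Big(-\frac{\mathcal J^\pi\phi(z)}{A_\pi}\Big).
\end{equation}

(iii) {\it Conclusion.} By (i) and (E), the right side of \eqref{eq:solved} is continuous and nonnegative. Therefore, $\phi$ is $\mathcal C^2$ and convex, and \eqref{eq:solved} holds everywhere. It is equivalent to the equation in \eqref{eq:hjb}. If $\phi''(z)>0$, then $\mathcal L^\pi\phi(z)/A_\pi\to z^2\phi''(z)>0$ as $|\pi|\to\infty$, so the infimum is attained.
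\end{proof}

\section{Summary and Conclusions}\label{sec:4}

For unconstrained investment, we classified the behavior of the minimum probability of lifetime ruin at zero wealth in every L\'evy market. When the value function is continuous there and $\beta>0$, we found its critical H\"older exponent and proved that it is $\mathcal C^{1,1-\delta}$ at positive wealth. The boundary result entered the interior proof through Proposition~\ref{prop:3.9}.

The classification also bears on the criterion itself. Absence of arbitrage does not ensure that minimizing the probability of ruin is a meaningful problem. The value function is nontrivial exactly when $S<\infty$. In a market with $S=\infty$, one must constrain positions or penalize the deficit, and our theorems do not address those modified problems.

Three questions remain open here. We have not shown that $\phi$ is differentiable in case (ii). We have not shown that it is $\mathcal C^2$ in case (iii) when $\Sigma$ is singular. Finally, we have not determined when the infimum in \eqref{eq:psi} is attained.

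{\footnotesize
\section*{References}

\refitem Arnaudon, M., A. Thalmaier, and F.-Y. Wang (2006), Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, {\it Bulletin des Sciences Math\'ematiques}, 130: 223-233.

\refitem Barndorff-Nielsen, O. E. (1998), Processes of normal inverse Gaussian type, {\it Finance and Stochastics}, 2: 41-68.

\refitem Bayraktar, E., X. Hu, and V. R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, {\it Insurance: Mathematics and Economics}, 49: 194-206.

\refitem Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, {\it Finance and Stochastics}, 15: 785-818; arXiv:0704.2244.

\refitem Bayraktar, E. and Y. Zhang (2015), Minimizing the probability of lifetime ruin under ambiguity aversion, {\it SIAM Journal on Control and Optimization}, 53: 58-90.

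\refitem Caballero, M. E. and L. Chaumont (2006), Conditioned stable L\'evy processes and the Lamperti representation, {\it Journal of Applied Probability}, 43: 967-983.

\refitem Carr, P., H. Geman, D. B. Madan, and M. Yor (2002), The fine structure of asset returns: an empirical investigation, {\it Journal of Business}, 75: 305-332.

\refitem Dipierro, S., X. Ros-Oton, J. Serra, and E. Valdinoci (2022), Non-symmetric stable operators: regularity theory and integration by parts, {\it Advances in Mathematics}, 401: 108321.

\refitem Doney, R. A. (2004), Small-time behaviour of L\'evy processes, {\it Electronic Journal of Probability}, 9: 209-229.

\refitem Feller, W. (1967), On regular variation and local limit theorems, {\it Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.\ II, Part 1: 373-388.

\refitem Hipp, C. and M. Plum (2000), Optimal investment for insurers, {\it Insurance: Mathematics and Economics}, 27: 215-228.

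\refitem Kallenberg, O. (2002), {\it Foundations of Modern Probability}, second edition, Springer, New York.

\refitem Kesten, H. and R. A. Maller (1997), Divergence of a random walk through deterministic and random subsequences, {\it Journal of Theoretical Probability}, 10: 395-427.

\refitem Krylov, N. V. (2004), Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes, {\it Electronic Journal of Probability}, 9: 615-633.

\refitem Kuszmaul, W. (2026), With leverage, the gambler is not the one who gets ruined, arXiv:2610.19239.

\refitem Madan, D. B., P. Carr, and E. C. Chang (1998), The variance gamma process and option pricing, {\it European Finance Review}, 2: 79-105.

\refitem Maller, R. A. (2016), Conditions for a L\'evy process to stay positive near 0, in probability, {\it Bernoulli}, 22: 1963-1978.

\refitem Maller, R. A. and D. M. Mason (2010), Small-time compactness and convergence behavior of deterministically and self-normalised L\'evy processes, {\it Transactions of the American Mathematical Society}, 362: 2205-2248.

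\refitem Ros-Oton, X. and J. Serra (2016), Boundary regularity for fully nonlinear integro-differential equations, {\it Duke Mathematical Journal}, 165: 2079-2154.

\refitem Silverstein, M. L. (1980), Classification of coharmonic and coinvariant functions for a L\'evy process, {\it Annals of Probability}, 8: 539-575.

\refitem Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, {\it North American Actuarial Journal}, 8 (4): 105-126.
\par}

\end{document}
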